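# Multivariate Trend Filtering, Local Energy Estimates and Pointwise Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove pointwise error bounds for Kronecker trend filtering, the regression estimator that penalizes the $\ell^1$ norm of the $k$-th differences along the axes of a $d$-dimensional lattice, $d\ge2$. If $k\ge d$ or $k=1$, the error at a point satisfies an oracle inequality that involves the signal only in a window around that point. For $k\ge d$ this gives the minimax pointwise and sup-norm rates over Hölder classes, with no extra logarithm and up to the boundary. For $k=2$ we obtain the inequality at interior points in every dimension, up to an arbitrarily small power of the window size. The proof in this case rests on a convexity identity for truncations of the estimator. Together, these results cover every order in dimensions two and three. For all remaining orders and dimensions we prove a local mean square bound and a weaker pointwise bound.

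## 1. Introduction

Total variation penalties are a standard way to learn a function whose smoothness varies over its domain. Rudin, Osher and Fatemi [13] introduced them for images, and Mammen and van de Geer [11] analyzed penalties on derivatives of any order in one variable. The discrete version, called trend filtering, is due to Steidl, Didas and Neumann [18] and to Kim, Koh, Boyd and Gorinevsky [10]. Tibshirani [20] proved that it attains the minimax mean square rate. Faster rates for piecewise polynomial signals were obtained in [8, 12].

In several variables, Hütter and Rigollet [9], Sadhanala, Wang and Tibshirani [16], and Chatterjee and Goswami [4] studied the first-order penalty on lattices. Sadhanala, Wang, Sharpnack and Tibshirani [15] introduced its higher-order extension, Kronecker trend filtering. Sadhanala, Wang, Hu and Tibshirani [14] developed its minimax theory in every dimension. These results concern the squared error averaged over the whole lattice. They leave open whether the fit is accurate at a prescribed point, whether it can contain isolated spikes, and whether a rough part of the signal can spoil the fit in a smooth part.

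The closest pointwise results are univariate and of first order. Zhang and Chatterjee [21] obtained elementwise bounds for the fused lasso. Chatterjee [3] derived a local oracle inequality from an exact min-max formula, and limit distributions are studied in [22]. For higher orders, [3] analyzes a different estimator and points to the lack of a pointwise formula as the obstacle for trend filtering itself. Sup-norm rates for some other least squares estimators, including regularized ReLU networks, are obtained by local perturbations in [23]. To our knowledge, neither a pointwise oracle inequality nor an optimal sup-norm rate was known for Kronecker trend filtering in dimension $d\ge2$.

We bound the error at a point by a constant times $\beta+\lambda h^{-k}$. Here $\lambda$ is the tuning parameter, $h$ is the radius of any window on which $\lambda$ dominates the noise, and $\beta$ is the error of polynomial approximation of the signal on that window. The signal is arbitrary outside the window. This holds for $k\ge d$ and for $k=1$. For $k=2<d$ it holds in the interior, with the loss of an arbitrarily small power of $h$. For $3\le k<d$ we obtain a bound of this order only in local mean square, and our pointwise bound loses a factor $h^{d-k}$.

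The first step is a discrete Caccioppoli inequality, proved by the cutoff and iteration method of the calculus of variations [7]. For $k\ge d$ we combine it with a lattice version of an embedding from [2]. For $k=1$ we use De Giorgi's iteration [5]. The case $k=2<d$ requires a different argument, because the embedding fails and truncation creates new kinks. We find a nonnegative quantity that measures how far the truncations of the estimator are from being concave along the axes. Optimality makes this quantity small, and a covering argument then excludes spikes. We use the known principle that positive parts preserve bounded variation of the derivative, see Savaré [17]. A precedent for boundedness in a fourth-order variational inequality is Frehse's theorem on the biharmonic obstacle problem [6].

## 2. Finite differences on boxes

Let $d\ge2$, $k\ge1$, $N>k$, $\Omega=\{1,\dots,N\}^d$ and $n=N^d$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d$ and $k$.

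Write $\Delta_ig(y)=g(y+e_i)-g(y)$. The *stencil* of $\Delta_i^kg(y)$ is the set $\{y,y+e_i,\dots,y+ke_i\}$. A *box* is a product of integer intervals. For a box $Q\subset\Omega$, set
$$
J_Q(g):=\sum_{i=1}^d\sum_y|\Delta_i^kg(y)|,\qquad J:=J_\Omega ,
$$
where the inner sum runs over the stencils contained in $Q$. The symbol $\sum_{i,y}$ denotes a sum over all stencils in $\Omega$. The norms $\|g\|_{q,Q}$ and the inner product refer to counting measure.

Let $\Pi$ be the space of polynomials of degree less than $k$ in each variable, so that $J$ vanishes on $\Pi$. Let $P_Q$ be the orthogonal projection of $\ell^2(Q)$ onto the restrictions of these polynomials. We use the same notation in one variable. Finally, put
$$
B(x,r):=\{y\in\Omega:|y-x|_\infty\le r\}.
$$
For $1\le r\le N-1$, each side of this box has between $r$ and $3r$ points.

**Lemma 2.1.** *Let $g$ be a function on an integer interval $I$ with $m$ points. Then*
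$$
\|P_Ig\|_\infty\le Cm^{-1}\|g\|_1,\qquad \|g-P_Ig\|_\infty\le Cm^{k-1}\|\Delta^kg\|_1. \tag{2.1}
$$
*Moreover, for $0\le j<k$ and every real $0<\ell\le m$,*
$$
\|\Delta^jg\|_1\le C\ell^{k-j}\|\Delta^kg\|_1+C\ell^{-j}\|g\|_1. \tag{2.2}
$$

*Proof.* The assertions are immediate for $m\le k$, so let $m>k$. Rescale $I$ to an equally spaced subset of $[0,1]$. On polynomials of degree less than $k$, the normalized discrete $\ell^1$ and $\ell^2$ norms are equivalent to the norm of $C^k[0,1]$. The constants are uniform in $m$, since the discrete norms converge to the integral norms. Thus every such polynomial $q$ satisfies
$$
\|q\|_\infty\le Cm^{-1/2}\|q\|_2,\qquad \|\Delta^jq\|_1\le Cm^{-j}\|q\|_1 .
$$
The first bound shows that the entries of $P_I$ are at most $C/m$ in absolute value.

Let $q$ agree with $g$ at the first $k$ points of $I$. Repeated summation gives
$$
\|\Delta^j(g-q)\|_\infty\le m^{k-1-j}\|\Delta^kg\|_1,\qquad 0\le j<k.
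$$
Writing $g=q+(g-q)$, we obtain (2.1), as well as (2.2) for $\ell=m$.

For $\ell\le4k$, inequality (2.2) follows from $\|\Delta^jg\|_1\le2^j\|g\|_1$. For $\ell>4k$, cover $I$ with bounded overlap by subintervals of $\lfloor\ell\rfloor$ points, so that any $k$ consecutive points lie in one of them. Adding the inequalities for these subintervals proves (2.2). ∎

We say that a box has *size* $\rho$ if each side has between $\rho/9$ and $9\rho$ points.

**Lemma 2.2.** *Let $Q$ have size $\rho$, and let $Q'\subset Q$ have size $\rho/2$. Then*
$$
\|P_Qg\|_{\infty,Q}\le C\rho^{-d}\|g\|_{1,Q},\qquad \|g-P_Qg\|_{1,Q}\le C\rho^kJ_Q(g),
$$
$$
\|P_{Q'}g-P_Qg\|_{\infty,Q'}\le C\rho^{k-d}J_Q(g).
$$

*Proof.* We have $P_Q=P_1\cdots P_d$, where $P_i$ is the univariate projection in the $i$-th variable. The first inequality follows from (2.1). So does the second, because each $P_i$ is bounded on $\ell^1$ and
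$$
g-P_Qg=\sum_{i=1}^dP_1\cdots P_{i-1}(g-P_ig).
$$
For the third, apply the first two to $P_{Q'}g-P_Qg=P_{Q'}(g-P_Qg)$. ∎

Let $B=B(x,h)$ with $1\le h\le N-1$. Bisect its sides repeatedly, as evenly as possible, and discard empty boxes. At level $j$ we obtain a partition $\mathcal Q_j$ into at most $2^{jd}$ boxes of size $2^{-j}h$. At level $\lceil\log_2(3h)\rceil$ all boxes are single points, and we stop. For $Q\in\mathcal Q_j$, let $q_Q$ be $P_Qg$ minus the projection of $g$ on the parent of $Q$. By Lemma 2.2, on $B$ we have
$$
g=P_Bg+\sum_{j\ge1}\sum_{Q\in\mathcal Q_j}q_Q\mathbf 1_Q,\qquad
\sum_{Q\in\mathcal Q_j}\|q_Q\|_{\infty,Q}\le C(2^{-j}h)^{k-d}J_B(g). \tag{2.3}
$$

To bound a single value without losing a logarithm when $k=d$, we use one-sided averages, as in [2].

**Lemma 2.3.** *For $B=B(x,h)$ with $1\le h\le N-1$,*
$$
|g(x)|\le Ch^{-d}\|g\|_{1,B}+Ch^{(k-d)_+}J_B(g).
$$

*Proof.* We may assume $h\ge4k$. After a translation and reflections, $x=0$ and $B$ contains the lattice points of $[0,h/2]^d$.

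Put $r_0=0$ and $r_j=2^{j-1}k$ for $j\ge1$. For a univariate function $w$, let $A_0w=w(0)$. For $j\ge1$, let $A_jw$ be the value at $0$ of the polynomial $P_{[r_j,2r_j]}w$. By (2.1), the functionals $A_j$ and $A_{j+1}$ have weights bounded by $C/r_{j+1}$ and supported in $I_j=[r_j,2r_{j+1}]$. Their difference annihilates polynomials of degree less than $k$. Hence, again by (2.1),
$$
|(A_j-A_{j+1})w|\le Cr_{j+1}^{k-1}\|\Delta^kw\|_{1,I_j}.
$$
Replacing $A_j$ by $A_{j+1}$ in one variable at a time gives
$$
|A_j^{\otimes d}g-A_{j+1}^{\otimes d}g|\le Cr_{j+1}^{k-d}J_{I_j^d}(g).
$$
Sum over the indices with $2r_{j+1}\le h/2$. The boxes $I_j^d$ have bounded overlap, and $r_{j+1}^{k-d}\le h^{(k-d)_+}$. The first term of the telescoping sum is $g(x)$, and the last is at most $Ch^{-d}\|g\|_{1,B}$ in absolute value. ∎

Fix a function $\chi\in C^k(\mathbb R)$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. One such function is a rescaled $k$-fold average of a ramp, see [1, Proposition 3.1]. Let $x'\in\Omega$ and $0<r<r'\le N-1$, with $\rho:=r'-r\ge4k$. The *cutoff between $B(x',r)$ and $B(x',r')$* is
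$$
\eta(y):=\prod_{i=1}^d\chi\!\left(\frac{|y_i-x_i'|-r}{\rho}\right).
$$
It equals $1$ on $B(x',r)$ and vanishes for $|y-x'|_\infty>r'-k$. Also, $|\Delta_i^j\eta|\le C\rho^{-j}$ for $j\le k$.

**Lemma 2.4.** *For this cutoff, every $g$ and every $\theta\in(0,1]$,*
$$
\sum_{i,y}\bigl|\Delta_i^k(\eta g)-\eta\Delta_i^kg\bigr|
\le\theta J_{B(x',r')}(g)+C\theta^{1-k}\rho^{-k}\|g\|_{1,B(x',r')}.
$$

*Proof.* By the discrete Leibniz formula, the expression inside the absolute value is
$$
\sum_{j=1}^k\binom kj\Delta_i^j\eta(y)\,\Delta_i^{k-j}g(y+je_i).
$$
It vanishes unless the stencil lies in $B(x',r')$. Apply (2.2) on each line of this box, with $\ell=c\theta\rho$ and $c$ sufficiently small. ∎

## 3. The estimator and its local energy

For data $Y:\Omega\to\mathbb R$ and $\lambda>0$, the Kronecker trend filtering estimator is
$$
\hat f:=\operatorname*{argmin}_{g:\Omega\to\mathbb R}\ \tfrac12\|Y-g\|_2^2+\lambda J(g).
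$$
In the convention of [14, 15] its order is $k-1$. Thus $k=1$ is total variation denoising, and $k=2$ is linear trend filtering. By the optimality conditions, there are numbers $z_i(y)\in[-1,1]$ such that
$$
z_i\Delta_i^k\hat f=|\Delta_i^k\hat f|,\qquad
\langle Y-\hat f,g\rangle=\lambda\sum_{i,y}z_i\Delta_i^kg\quad\text{for all }g. \tag{3.1}
$$

Sections 3–5 are deterministic. We fix $x\in\Omega$, $1\le h\le N-1$, $p\in\Pi$ and $0<\delta\le1/2$, and we write $B_r=B(x,r)$. Throughout these sections we assume that
$$
|\langle Y-p,g\rangle|\le\lambda\bigl(\delta J(g)+h^{-k}\|g\|_1\bigr)
\quad\text{for every }g\text{ vanishing outside }B_h. \tag{3.2}
$$
This condition involves only the data in $B_h$. It is verified for noisy data in Section 6.

Set $u:=(\hat f-p)/\lambda$. Then $z_i\Delta_i^ku=|\Delta_i^ku|$, and every $g$ vanishing outside $B_h$ satisfies
$$
\Bigl|\langle u,g\rangle+\sum_{i,y}z_i\Delta_i^kg\Bigr|\le\delta J(g)+h^{-k}\|g\|_1. \tag{3.3}
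$$
Taking for $g$ the indicator of a point, we find
$$
|u|\le C\quad\text{on }B_h. \tag{3.4}
$$

**Proposition 3.1.** *Let $\eta$ be the cutoff between $B(x',r)$ and $B'=B(x',r')$, where $|x'-x|_\infty+r'\le h$ and $\rho=r'-r\ge4k$. For every $g$ and every $\theta\in(0,1]$,*
$$
\langle u,\eta g\rangle+\sum_{i,y}\eta z_i\Delta_i^kg
\le\delta\sum_{i,y}\eta|\Delta_i^kg|+\theta J_{B'}(g)+C\theta^{1-k}\rho^{-k}\|g\|_{1,B'}. \tag{3.5}
$$

*Proof.* Apply (3.3) to $\eta g$. Then use Lemma 2.4 with $\theta/2$, together with $|z_i|\le1$ and $\rho\le h$. ∎

We need a standard iteration lemma [7, Lemma 6.1]. Let $F\ge0$ be bounded on $[r_0,r_1]$, and suppose that
$$
F(r)\le\tfrac12F(r')+A(r'-r)^{-q}\qquad\text{for }r_0\le r<r'\le r_1 .
$$
Then $F(r_0)\le C_qA(r_1-r_0)^{-q}$.

**Theorem 3.1.** *If $r>0$ and $|x'-x|_\infty+2r\le h$, then*
$$
J_{B(x',r)}(u)\le Cr^{-k}\|u\|_{1,B(x',2r)}. \tag{3.6}
$$
*Moreover,*
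$$
\|u\|_{2,B_{h/2}}^2+J_{B_{h/2}}(u)\le Ch^{d-2k},\qquad \|u\|_{1,B_{h/2}}\le Ch^{d-k}. \tag{3.7}
$$

*Proof.* Put $F(r)=\|u\|_{2,B(x',r)}^2+J_{B(x',r)}(u)$. We claim that, for $0<r<r'\le h-|x'-x|_\infty$,
$$
F(r)\le\tfrac14F(r')+C(r'-r)^{-k}\|u\|_{1,B(x',r')}. \tag{3.8}
$$
If $r'-r\ge4k$, take $g=u$ and $\theta=1/8$ in (3.5). Since $\delta\le1/2$, the first term on the right is absorbed on the left. If $r'-r<4k$, then (3.4) gives $F(r)\le C\|u\|_{1,B(x',r)}$, which again implies (3.8).

The iteration lemma on $[r,2r]$ now yields (3.6).

Next take $x'=x$. By the Cauchy–Schwarz inequality, the last term of (3.8) is at most
$$
\tfrac14F(r')+Ch^d(r'-r)^{-2k}.
$$
The iteration lemma on $[h/2,h]$ gives the first bound in (3.7). The second follows from the first by the Cauchy–Schwarz inequality. ∎

## 4. Pointwise bounds for high orders and for first differences

**Theorem 4.1.** *For all $k$ and $d$,*
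$$
|u(x)|\le Ch^{-k+(d-k)_+}.
$$
*In particular, $|u(x)|\le Ch^{-k}$ if $k\ge d$.*

*Proof.* For $h<2$ use (3.4). Otherwise, apply Lemma 2.3 on $B_{h/2}$ and insert (3.7). The exponents agree because $(k-d)_++d-2k=-k+(d-k)_+$. ∎

**Theorem 4.2.** *If $k=1$, then $|u(x)|\le Ch^{-1}$ in every dimension.*

*Proof.* By (3.4) we may assume $h\ge4$. Let $t\ge0$ and $g=(u-t)_+$. Then $ug\ge0$ and $z_i\Delta_ig=|\Delta_ig|$. Letting $\theta\to0$ in (3.5), we obtain
$$
J_{B_r}(g)\le C(r'-r)^{-1}\|g\|_{1,B_{r'}},\qquad 0<r<r'\le h. \tag{4.1}
$$
For $r'-r<4$ no cutoff is needed, since $J_{B_r}(g)\le2d\|g\|_{1,B_r}$.

Put $q=1+1/d$ and $\mu=1/(d+1)=1-1/q$. In the decomposition (2.3) on $B_r$, level $j$ has $\ell^q$ norm at most $C(2^{-j}r)^\mu J_{B_r}(g)$. Consequently,
$$
\|g\|_{q,B_r}\le Cr^\mu\bigl(J_{B_r}(g)+r^{-1}\|g\|_{1,B_r}\bigr),\qquad 1\le r\le h. \tag{4.2}
$$

For $t>0$, define
$$
t_j=t(1-2^{-j}),\qquad r_j=\frac h4(1+2^{-j}),\qquad
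X_j=\frac{\|(u-t_j)_+\|_{1,B_{r_j}}}{th^d}.
$$
At most $2^{j+1}h^dX_j$ points of $B_{r_j}$ satisfy $u>t_{j+1}$. Hölder's inequality, (4.2) and (4.1) therefore give
$$
X_{j+1}\le C4^jX_j^{1+\mu}.
$$
If $X_0$ is below a sufficiently small constant, induction shows that $X_j\le4^{-j/\mu}X_0$. By (3.7), this is the case for $t=C'/h$ with $C'$ large. Letting $j\to\infty$ gives $u(x)\le C'/h$. The same argument applies to $-u$. ∎

## 5. Second differences in arbitrary dimension

In this section $k=2$ and $d\ge3$. We assume that $B_h$ is *interior*, meaning that $\Omega$ contains every $y\in\mathbb Z^d$ with $|y-x|_\infty\le h$. For the cutoffs of Proposition 3.1, summation by parts then gives
$$
\Bigl|\sum_{i,y}\eta\Delta_i^2g\Bigr|\le C\rho^{-2}\|g\|_{1,B'}. \tag{5.1}
$$

For every sequence $g$ and every real $s$,
$$
\Delta^2(g-s)_+\ge-(\Delta^2g)_-. \tag{5.2}
$$
Indeed, if the middle value of $g$ on the stencil is at least $s$, the left side is at least $\Delta^2g$. Otherwise the left side is nonnegative.

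For a level $s>0$, define
$$
u_s^\pm:=(\pm u-s)_+,\qquad v_s:=u_s^++u_s^-,\qquad T_s:=u-u_s^++u_s^-.
$$
Thus $v_s=(|u|-s)_+$, and $T_s$ is $u$ clipped to $[-s,s]$. The central quantity is
$$
D_{s,i}:=(1+z_i)\Delta_i^2u_s^++(1-z_i)\Delta_i^2u_s^- .
$$

**Proposition 5.1.** *On every stencil, $D_{s,i}\ge0$ and*
$$
(\Delta_i^2u_s^+)_++(\Delta_i^2u_s^-)_+\le D_{s,i}+z_i\Delta_i^2T_s. \tag{5.3}
$$

*Proof.* If $z_i>-1$, then $\Delta_i^2u\ge0$, and (5.2) gives $\Delta_i^2u_s^+\ge0$. Likewise, if $z_i<1$, then $\Delta_i^2u\le0$ and $\Delta_i^2u_s^-\ge0$. Both terms of $D_{s,i}$ are therefore nonnegative.

Since $u=T_s+u_s^+-u_s^-$ and $z_i\Delta_i^2u=|\Delta_i^2u|$, we have the identity
$$
D_{s,i}+z_i\Delta_i^2T_s
=\bigl[\Delta_i^2u_s^++(\Delta_i^2u)_-\bigr]+\bigl[\Delta_i^2u_s^-+(\Delta_i^2u)_+\bigr].
$$
Each bracket is nonnegative by (5.2), and each is at least its first term. This proves (5.3). ∎

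For a box $Q$, let $D_s(Q)$ be the sum of $D_{s,i}$ over all directions and all stencils in $Q$. Put
$$
V_s(Q):=J_Q(u_s^+)+J_Q(u_s^-).
$$
By (5.2), $|\Delta_i^2u_s^\pm|\le\Delta_i^2u_s^\pm+2|\Delta_i^2u|$. Multiply this by the cutoff between $B(x',R)$ and $B(x',2R)$, and use (5.1) and (3.6). For $R\ge8$ and $|x'-x|_\infty+4R\le h$, we get
$$
V_s(B(x',R))+J_{B(x',R)}(T_s)\le CR^{-2}\|u\|_{1,B(x',4R)}, \tag{5.4}
$$
uniformly in $s$.

We now introduce the energy above level $s$:
$$
\tau:=(\delta h)^{-2},\qquad E_s(r):=V_s(B_r)+\tau\|v_s\|_{1,B_r}.
$$
The next lemma shows that $D_s$ is a small fraction of this energy.

**Lemma 5.1.** *Let $s\ge\tau$, $r>0$, $\rho\ge8$ and $r+\rho\le h$. Then*
$$
D_s(B_r)+\tau\|v_s\|_{1,B_r}\le C(h/\rho)^2\,\delta\,E_s(r+\rho).
$$

*Proof.* Take $g=u_s^+-u_s^-$ and $\theta=\delta$ in (3.5), with the cutoff between $B_r$ and $B_{r+\rho}$. We have
$$
|g|=v_s,\qquad ug\ge\tau v_s,\qquad z_i\Delta_i^2g=D_{s,i}-\Delta_i^2v_s.
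$$
Use $D_{s,i}\ge0$, and apply (5.1) to $v_s$. This gives
$$
D_s(B_r)+\tau\|v_s\|_{1,B_r}\le2\delta V_s(B_{r+\rho})+C\delta^{-1}\rho^{-2}\|v_s\|_{1,B_{r+\rho}}.
$$
It remains to note that $\delta^{-1}\rho^{-2}=(h/\rho)^2\delta\tau$. ∎

A nonnegative concave sequence on $\mathbb Z$ is constant. We need a quantitative form of this fact.

**Lemma 5.2.** *Let $K\ge5$ and $\ell\ge1$ be integers, and let $g\ge0$ on $[-K\ell,K\ell]$. Let $m=\sum(\Delta^2g)_+$, summed over the stencils in this interval, and let $\bar g$ be the mean of $g$ on $[-\ell,\ell]$. Then, for every $s\ge0$,*
$$
\|\Delta^2(g-s)_+\|_{1,[-\ell,\ell]}\le Cm+\frac{C\bar g}{K\ell}.
$$

*Proof.* For $j<j'$ we have $\Delta g(j')\le\Delta g(j)+m$. Put $H=(K-1)\ell$. For $-\ell\le j<\ell$, it follows that
$$
0\le g(j+H)\le g(j)+H\bigl(\Delta g(j)+m\bigr),
$$
$$
0\le g(j-H)\le g(j)-H\bigl(\Delta g(j)-m\bigr).
$$
Thus $|\Delta g(j)|\le m+g(j)/H$. Let $G$ be the maximum of $|\Delta g(j)|$ over these indices. Since $g(j)\le\bar g+2\ell G$ and $2\ell/H\le1/2$, we obtain
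$$
G\le2m+2\bar g/H .
$$

On $[-\ell,\ell]$, the sums of $\Delta^2g$ and of $\Delta^2(g-s)_+$ telescope, and each is at most $2G$ in absolute value. Hence $\sum(\Delta^2g)_-\le m+2G$ there. By (5.2),
$$
\sum|\Delta^2(g-s)_+|\le2G+2(m+2G),
$$
which proves the lemma. ∎

We can now bound the energy at a high level by $D_s$ at a lower level.

**Lemma 5.3.** *Let $K\ge8$ and $\ell\ge1$ be integers with $\delta\le K^{1-d}$ and $|x'-x|_\infty+8K\ell\le h$. Let $t>0$ and $A\ge1$, and suppose that*
$$
\|u\|_{1,B(x',R)}\le AtR^d\qquad\text{for }R=\ell\text{ and }R=8K\ell .
$$
*Then, with $s=K^{2-2d}t$,*
$$
V_t(B(x',\ell))\le CD_s(B(x',2K\ell))+CAK^{-1}t\ell^{d-2}.
$$

*Proof.* We have $u_t^\pm=(u_s^\pm-(t-s))_+$. Apply Lemma 5.2 to $u_s^\pm$ on every axis-parallel line through $B(x',\ell)$, and sum over the lines. Let $\eta$ be the cutoff between $B(x',K\ell)$ and $B'=B(x',2K\ell)$. Then
$$
V_t(B(x',\ell))\le C\sum_{i,y}\eta\bigl[(\Delta_i^2u_s^+)_++(\Delta_i^2u_s^-)_+\bigr]
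+\frac{C}{K\ell^2}\|u\|_{1,B(x',\ell)}.
$$
The last term is at most $CAK^{-1}t\ell^{d-2}$. By Proposition 5.1, the sum is at most
$$
D_s(B')+\sum_{i,y}\eta z_i\Delta_i^2T_s .
$$

Apply (3.5) with $g=T_s$ and $\theta=K^{1-d}$. Here $uT_s\ge0$, $\delta\le\theta$ and $|T_s|\le s=\theta^2t$. By (5.4), $J_{B'}(T_s)\le CAt(K\ell)^{d-2}$. Therefore
$$
\sum_{i,y}\eta z_i\Delta_i^2T_s
\le2\theta J_{B'}(T_s)+C\theta^{-1}s(K\ell)^{d-2}
\le CA\theta t(K\ell)^{d-2}=CAK^{-1}t\ell^{d-2}.\qquad∎
$$

**Theorem 5.1.** *Let $0<b<1$. Suppose that $B_h$ is interior and that (3.2) holds with $\delta=\min\{h^{-b},1/2\}$. Then*
$$
|u(x)|\le C_{b,d}\,h^{-2+3b}.
$$

*Proof.* In this proof constants may also depend on $b$. Set
$$
m_2=\Bigl\lceil\frac{2(d+4)}b\Bigr\rceil,\qquad a=\frac b{2dm_2},\qquad m_1=\Bigl\lceil\frac{2(d+4)}a\Bigr\rceil,
$$
$$
K=\lceil h^a\rceil,\qquad\kappa=K^{2-2d},\qquad\rho=\frac h{32(m_1+m_2)}.
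$$
By (3.4), we may assume that $h$ exceeds any given constant. In particular $\delta=h^{-b}$. Since $ad<b/2$, we also have $K^d\delta\le1$.

We claim that, for $t\ge\tau/\kappa$ and $0<r\le h/8-2\rho$,
$$
E_t(r)\le\tfrac12h^{-a/2}E_{t/2}(r+2\rho)+\tfrac12h^{-b/2}E_{\kappa t}(r+2\rho). \tag{5.5}
$$

We first assign a radius to each $y\in B_r$ with $|u(y)|>t$. Let $j_*$ be the largest integer with $24K2^{j_*}\le\rho$. Then $2^{j_*}\ge ch/K$, and (3.7) gives
$$
R^{-d}\|u\|_{1,B(y,R)}\le CK^dh^{-2}\le C\delta t,\qquad2^{j_*}\le R\le\rho. \tag{5.6}
$$
Put $\omega_j=2^{j(2-d)}V_{t/2}(B(y,2^j))$. Apply Lemma 2.2 to $u_{t/2}^\pm$ along the chain $B(y,2^{j+1})\subset\dots\subset B(y,2^{j_*})$, and use (5.6) on the largest box. We obtain
$$
2^{-jd}\|v_{t/2}\|_{1,B(y,2^j)}\le C\delta t+C\sum_{j<j'\le j_*}\omega_{j'},\qquad1\le j\le j_*. \tag{5.7}
$$
For $j=1$ the left side is at least $2^{-d-1}t$. Since $\delta$ is small and $j_*\le C\log h$, some index $j\ge2$ satisfies $\omega_j\ge ct/\log h$. Take the largest such $j$, and put $\ell(y)=2^j$. Then
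$$
t\,\ell(y)^{d-2}\le C(\log h)\,V_{t/2}\bigl(B(y,\ell(y))\bigr). \tag{5.8}
$$
The numbers $\omega_{j'}$ with larger indices have sum at most $Ct$. Since $|u|\le t/2+v_{t/2}$, inequalities (5.6) and (5.7) imply
$$
\|u\|_{1,B(y,R)}\le CtR^d,\qquad\ell(y)\le R\le\rho. \tag{5.9}
$$

Select disjoint boxes $B(y_\nu,\ell_\nu)$, with $\ell_\nu=\ell(y_\nu)$, greedily in order of decreasing radius. Every $y\in B_r$ with $|u(y)|>t$ lies in some $B(y_\nu,2\ell_\nu)$. Each stencil contributing to $V_t(B_r)$ contains such a point, and hence lies in some $B(y_\nu,3\ell_\nu)$.

By (5.9), Lemma 5.3 applies with center $y_\nu$ and radius $3\ell_\nu$. The enlarged boxes $B(y_\nu,6K\ell_\nu)$ are contained in $B_{r+\rho}$. Their overlap is at most $CK^d\log h$, because there are at most $C\log h$ different radii and the original boxes are disjoint. We sum the bounds of Lemma 5.3, using $D_{s,i}\ge0$ for the first term, and (5.8) with disjointness for the second. The result is
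$$
V_t(B_r)\le CK^d(\log h)\,D_{\kappa t}(B_{r+\rho})+CK^{-1}(\log h)\,V_{t/2}(B_{r+\rho}).
$$
Since $v_t\le v_{\kappa t}$ and $\kappa t\ge\tau$, Lemma 5.1 now gives
$$
E_t(r)\le CK^{-1}(\log h)\,E_{t/2}(r+2\rho)+CK^d\delta(\log h)\,E_{\kappa t}(r+2\rho).
$$
For large $h$ this proves (5.5).

By (5.4) and (3.7), and since $\tau\le1$, every level $t>0$ satisfies
$$
E_t(h/8)\le Ch^{d-4}+C\tau h^{d-2}\le h^d. \tag{5.10}
$$

Start from $t_*=2^{m_1}\kappa^{-m_2}\tau$ and $r=h/16$, and expand (5.5) as a binary tree. Stop a branch as soon as the product of its factors $h^{-a/2}$ and $h^{-b/2}$ is at most $h^{-d-4}$. An unstopped branch has fewer than $m_1$ steps of the first kind and fewer than $m_2$ of the second. Its level is therefore at least $\tau/\kappa$, and its radius is at most $h/8-2\rho$. Thus each use of (5.5) is valid.

The products of the factors $1/2$ sum to one over the leaves. By (5.10), it follows that $E_{t_*}(h/16)\le h^{-4}$. In particular, $\tau(|u(x)|-t_*)_+\le h^{-4}$. Since $\tau\ge h^{-2}$, we conclude that
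$$
|u(x)|\le t_*+h^{-2}\le Ch^{(2d-2)am_2+2b-2}\le Ch^{-2+3b}.\qquad∎
$$

## 6. Local oracle inequalities

From now on $Y=f+\varepsilon$, where $f:\Omega\to\mathbb R$ is arbitrary. The variables $\varepsilon(y)$ are independent and satisfy $\mathbb Ee^{t\varepsilon(y)}\le e^{\sigma^2t^2/2}$ for all real $t$. Define the local approximation error
$$
\beta(x,h):=\min_{p\in\Pi}\|f-p\|_{\infty,B(x,h)}
$$
and, for $0<\gamma<1$, the noise level
$$
\xi(h,\gamma):=\sigma\begin{cases}
h^{k-d/2}\sqrt{\log(e/\gamma)},&d<2k,\\
\log(eh)\sqrt{\log(eh/\gamma)},&d=2k,\\
\sqrt{\log(eh/\gamma)},&d>2k.
\end{cases}
$$

**Lemma 6.1.** *There is $C_0=C_0(d,k)$ with the following property. Let $B=B(x,h)$ with $1\le h\le N-1$. With probability at least $1-\gamma$, every $g$ vanishing outside $B$ satisfies*
$$
|\langle\varepsilon-P_B\varepsilon,g\rangle|\le C_0\xi(h,\gamma)J(g),\qquad
|\langle P_B\varepsilon,g\rangle|\le C_0\xi(h,\gamma)h^{-k}\|g\|_1.
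$$

*Proof.* Each projection $P_Q$ has rank at most $k^d$. Apply the sub-Gaussian tail bound to an orthonormal basis of its range, allowing failure probability $\gamma2^{-j(d+1)-1}$ for each $Q\in\mathcal Q_j$. With probability at least $1-\gamma$,
$$
\|P_Q\varepsilon\|_{2,Q}\le C\sigma\sqrt{j+\log(e/\gamma)}\qquad\text{for all }j\ge0,\ Q\in\mathcal Q_j.
$$
On $B$ we have $\langle\varepsilon-P_B\varepsilon,g\rangle=\langle\varepsilon,g-P_Bg\rangle$. Also,
$$
|\langle\varepsilon,q_Q\mathbf 1_Q\rangle|\le\|P_Q\varepsilon\|_{2,Q}\,|Q|^{1/2}\|q_Q\|_{\infty,Q}.
$$
By (2.3), the first inner product in the lemma is therefore bounded by
$$
C\sigma J(g)\sum_{j=1}^{\lceil\log_2(3h)\rceil}(2^{-j}h)^{k-d/2}\sqrt{j+\log(e/\gamma)}\le C\xi(h,\gamma)J(g).
$$
For the second, Lemma 2.2 gives
$$
\|P_B\varepsilon\|_{\infty,B}\le Ch^{-d/2}\|P_B\varepsilon\|_{2,B}\le C\xi(h,\gamma)h^{-k}.\qquad∎
$$

**Theorem 6.1.** *Let $x\in\Omega$, $1\le h\le N-1$ and $\lambda\ge2C_0\xi(h,\gamma)$. Put*
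$$
M:=\beta(x,h)+\lambda h^{-k}.
$$
*Each of the following assertions holds with probability at least $1-\gamma$.*

*(i) If $k\ge d$ or $k=1$, then*
$$
|\hat f(x)-f(x)|\le CM .
$$

*(ii) Let $k=2<d$ and $0<b<1$. If $B(x,h)$ is interior and $\lambda\ge2C_0h^b\xi(h,\gamma)$, then*
$$
|\hat f(x)-f(x)|\le C_{b,d}\,h^{3b}M .
$$

*(iii) For all $k$ and $d$, we have $|\hat f(x)-f(x)|\le Ch^{(d-k)_+}M$. If also $2\beta(x,h)\le\lambda h^{-k}$, then*
$$
h^{-d}\|\hat f-f\|_{2,B(x,h/2)}^2\le CM^2 .
$$

*Proof.* Let $p$ attain $\beta=\beta(x,h)$. Define $h'\le h$ by
$$
\lambda(h')^{-k}=\max\{2\beta,\lambda h^{-k}\},
$$
so that $\lambda(h')^{-k}\le2M$.

If $h'<1$, then $\lambda\le2M$. By (3.1), $|\hat f(x)-Y(x)|\le d2^k\lambda$. Lemma 6.1, applied to the indicator of $x$, gives $|\varepsilon(x)|\le C\lambda$. All the pointwise assertions follow.

If $h'\ge1$, apply Lemma 6.1 on $B(x,h')$. Since $\xi$ is nondecreasing in its first argument, every $g$ supported in this box satisfies
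$$
|\langle Y-p,g\rangle|\le\beta\|g\|_1+|\langle\varepsilon,g\rangle|
\le C_0\xi(h,\gamma)J(g)+\lambda(h')^{-k}\|g\|_1.
$$
Thus (3.2) holds at radius $h'$ with $\delta=1/2$. Under the assumption of (ii), it holds with $\delta=(h')^{-b}/2$.

Now $|\hat f-f|\le\lambda|u|+\beta$ on $B(x,h)$. Theorems 4.1, 4.2 and 5.1 give the pointwise assertions. In the last assertion $h'=h$, and we use (3.7). ∎

**Example 6.1.** Let $d=k=2$, and suppose that an image $f$ is bilinear on $B(x,h)$. For $\lambda=2C_0\sigma h\sqrt{\log(e/\gamma)}$, with probability at least $1-\gamma$,
$$
|\hat f(x)-f(x)|\le C\sigma h^{-1}\sqrt{\log(e/\gamma)}.
$$
This is the parametric rate for a window of about $h^2$ pixels. The number and the heights of the jumps outside the window play no role.

## 7. Rates of convergence

For $0<\alpha\le k$ and $L>0$, let $\mathcal H(\alpha,L)$ be the set of signals such that
$$
\beta(x,h)\le L(h/N)^\alpha\qquad\text{for all }x\in\Omega,\ 1\le h\le N-1 .
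$$
By Taylor's formula, it contains the samples $f(y)=f_0(y/N)$ of all $f_0$ in an $\alpha$-Hölder ball of radius $cL$ on $[0,1]^d$. In this section $\alpha$, $L$ and $\sigma>0$ are fixed, constants may depend on them, and $N$ is sufficiently large.

**Corollary 7.1.** *The following bounds hold uniformly over $f\in\mathcal H(\alpha,L)$, each for a suitable deterministic $\lambda$. The bounds in (ii)–(iv) hold with probability at least $1-1/n$.*

*(i) If $k\ge d$, then, uniformly in $x\in\Omega$,*
$$
|\hat f(x)-f(x)|=O_{\mathbb P}\bigl(n^{-\alpha/(2\alpha+d)}\bigr).
$$

*(ii) If $k\ge d$, then*
$$
\|\hat f-f\|_\infty\le C\left(\frac{\log n}n\right)^{\alpha/(2\alpha+d)}.
$$

*(iii) If $k=1$, then*
$$
\|\hat f-f\|_\infty\le C\left(\frac{(\log n)^q}{N}\right)^{\alpha/(\alpha+1)},
$$
*where $q=3/2$ for $d=2$ and $q=1/2$ for $d\ge3$.*

*(iv) Let $k=2<d$, $m=\min\{2,d/2\}$ and $\zeta>0$. Then*
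$$
|\hat f(x)-f(x)|\le C_\zeta N^{-\alpha m/(\alpha+m)+\zeta}
$$
*simultaneously for all $x$ such that $B(x,N^{\alpha/(\alpha+m)})$ is interior.*

*Proof.* For (i), put $h_N=N^{2\alpha/(2\alpha+d)}$ and $\lambda=h_N^{k-d/2}$. Given $\gamma$, apply Theorem 6.1(i) with $h=c_\gamma h_N$, where $c_\gamma\le1$ is so small that $\lambda\ge2C_0\xi(h,\gamma)$. Then $M\le C_\gamma h_N^{-d/2}$.

For the other assertions, take $\gamma=n^{-2}$ and use a union bound over $x$. In (ii), choose
$$
h=(N^{2\alpha}\log n)^{1/(2\alpha+d)},\qquad\lambda=2C_0\xi(h,\gamma).
$$
In (iii), choose
$$
\lambda=2C_0\xi(N-1,\gamma),\qquad h=(\lambda N^\alpha)^{1/(\alpha+1)}.
$$
In both cases $M$ has the stated order.

In (iv), choose $h=N^{\alpha/(\alpha+m)}$ and $\lambda=2C_0h^b\xi(h,\gamma)$, with $b=\min\{\zeta,1\}/5$. Theorem 6.1(ii) bounds the error by $C_\zeta h^{-m+4b}(\log n)^{3/2}$. ∎

**Remark 7.1.** The rates in (i) and (ii) are the classical minimax rates for Hölder regression with Gaussian noise, see [19]. In (iii) and (iv), the exponent is the minimax one when $d\le2k$, apart from the logarithms and $\zeta$. This includes total variation denoising of images and linear trend filtering in dimensions three and four.

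For $d>2k$, the rate $N^{-\alpha k/(\alpha+k)}$ in (iii) and (iv) is slower than the minimax rate. The estimator cannot improve on this exponent for any tuning parameter above the noise level.

**Proposition 7.1.** *Let $d>2k$, let $x$ have all coordinates equal to $\lceil N/2\rceil$, and put $\lambda_0=2C_0\xi(N-1,1/2)\asymp\sqrt{\log n}$. For every $\lambda\ge\lambda_0$ there is $f\in\mathcal H(\alpha,L)$ such that*
$$
\mathbb P\Bigl(|\hat f(x)-f(x)|\ge c\,(\lambda_0N^{-k})^{\alpha/(\alpha+k)}\Bigr)\ge\frac14 .
$$

*Proof.* Choose $\psi\in C_c^\infty(-1,1)$ with $|\psi|\le1$ and $\psi(t)=t^k$ for $|t|\le1/2$. Put
$$
h=(A\lambda_0N^\alpha)^{1/(\alpha+k)},\qquad w(y)=\psi\Bigl(\frac{y_1-x_1}h\Bigr),\qquad
f_*(y)=\frac{\lambda_0}2\,\Delta_1^kw(y-ke_1).
$$
Then $|f_*(x)|=k!\,\lambda_0h^{-k}/2$. By Taylor's formula, the approximation error of $f_*$ at any radius $r$ is at most
$$
C\lambda_0h^{-k}\min\{1,(r/h)^k\}\le C\lambda_0h^{-k}(r/h)^\alpha=CA^{-1}(r/N)^\alpha .
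$$
Hence $\pm f_*\in\mathcal H(\alpha,L)$ for a sufficiently large constant $A$.

Since $h=o(N)$, summation by parts produces no boundary terms, and $|\langle f_*,g\rangle|\le\lambda_0J(g)/2$ for all $g$. Put $q=P_\Omega\varepsilon$, and apply Lemma 6.1 with $B=\Omega$. With probability at least $1/2$, both data sets $Y=\pm f_*+\varepsilon$ satisfy
$$
|\langle Y-q,g\rangle|\le\lambda J(g)\qquad\text{for all }g .
$$
The objective at $q+g$ then exceeds its value at $q$ by at least $\|g\|_2^2/2$. Thus $\hat f=q$ for both signs, and one of the two errors at $x$ is at least $|f_*(x)|$. For one fixed sign, this occurs with probability at least $1/4$. ∎

**Remark 7.2.** If $d/2<k<d$, apply Theorem 6.1(iii) with $h=N^{2\alpha/(2\alpha+d)}$ and $\lambda=2C_0\xi(h,n^{-2})$. With probability at least $1-1/n$, it gives
$$
\|\hat f-f\|_\infty\le Ch^{d/2-k}\sqrt{\log n},
$$
which tends to zero. Kronecker trend filtering is therefore uniformly consistent on $\mathcal H(\alpha,L)$, up to the boundary, whenever $2k>d$. We do not know whether Theorem 6.1(i) remains true for $3\le k<d$, or whether the factor $h^{3b}$ and the interior assumption can be removed when $k=2<d$.
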